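# The Optimal Accuracy of ReLU Approximations to Max Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Matoba, Dimitriadis and Fleuret approximated the maximum of $d$ numbers to uniform error $2^{-d}$ with exponentially many terms, and left open whether general ReLU networks must pay such a price. We determine the tradeoff between depth, weight and error, up to a constant factor in the exponent.

We construct networks of width $O(d^3)$ with weights in $\{0,\pm1\}$ in which every further layer essentially squares the error bound. Thus $\log_2\log_2(1/\varepsilon)+O(1)$ layers give error $\varepsilon$ for every kernel size. With larger integer weights, three hidden layers and $O(d^2)$ neurons give arbitrarily small error.

We also prove a matching lower bound. Among integer-weight networks with $3\le L<\log_2 d$ hidden layers and path norm at most $\Lambda$, where $\Lambda\ge(5d)^{2L}$, the optimal error is $\Lambda^{-\Theta(2^L)}$. When the weights are binary fractions, the optimal exponent as $\Lambda\to\infty$ becomes $\Theta(3^L)$.

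## 1 Introduction

Max pooling was a standard part of early convolutional image classifiers, and later architectures have often replaced it with linear maps and ReLUs. To learn what this replacement loses, Matoba et al. (2022) studied uniform approximation of the maximum of $d$ values. Their approximants are affine combinations of *subpool maxes*, the maxima over proper subsets of the inputs. With $d$ subpools they obtain error $1/(2d)$, and with all $2^d-2$ of them they obtain $2^{-d}$. They conclude that exponential accuracy calls for exponential computation, but note that their argument does not cover general networks.

In this paper we treat general networks. For all integers $L\ge3$ and $M\ge1$ we build a network with $L$ hidden layers, width $O(d^3)$ and weights in $\{0,\pm1,-M\}$ whose error is at most
$$(M+1)^{1-2^{L-2}}.$$
For example, seven hidden layers with weights in $\{0,\pm1\}$ have error at most $2^{-31}$, whatever the kernel size. We then show that this doubly exponential rate is optimal for integer weights, with no restriction on the width or the biases. Allowing binary fractions as weights changes the base of the rate from $2$ to $3$.

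These results show how far the conclusion of Matoba et al. extends. At any fixed depth, error $2^{-d}$ does require $2^{\Omega(d)}$ neurons if the weights are binary fixed-point numbers with $o(d)$ bits. With $O(d)$ bits, $O(d^2)$ neurons are enough.

### 1.1 Notation

We write $\sigma(t)=\max(t,0)$ and $\operatorname{MAX}(x)=\max_i x_i$ for $x\in\mathbb R^d$, $d\ge2$. A *network with $L$ hidden layers* is a map
$$F=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R,\qquad A_l(y)=W_ly+b_l .$$
The entries of the $W_l$ are its *weights* and those of the $b_l$ are its *biases*. Its *width* is the size of its largest hidden layer. Its *error* is $\sup_{x\in[0,1]^d}|F(x)-\operatorname{MAX}(x)|$.

The *path norm* (Neyshabur et al., 2015) is the sum, over all paths from an input to the output, of the product of the absolute weights along the path. Biases do not enter it. We define the path norm of an intermediate quantity in the same way. A network with $N$ hidden neurons and weights of magnitude at most $W$ has path norm at most $dN^LW^{L+1}$.

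## 2 The cost of replacing max pooling

### 2.1 Computing the max exactly

A tournament of pairwise maxima computes $\operatorname{MAX}$ with $\lceil\log_2d\rceil$ hidden layers (Arora et al., 2018). Whether fewer suffice depends on the arithmetic of the weights. With integer weights they do not (Haase et al., 2023). If the weights are rationals whose denominators avoid a prime $p$, then $\lceil\log_pd\rceil$ hidden layers are necessary (Averkov et al., 2025).

In the other direction, Bakaev et al. (2025) compute the maximum of $d\ge4$ numbers with $\lceil\log_3(d-2)\rceil+1$ hidden layers, using binary fractions as weights. With arbitrary rational weights two hidden layers suffice (Brunck et al., 2026; Zimmermann, 2026), though the networks are very large. Zimmermann's width bound is $2^{O(d\log d)}$.

### 2.2 Approximating the max

Safran et al. (2024) obtain arbitrarily small *mean square* error with two hidden layers of width $d(d+1)$ and large weights. Dutta et al. (2026) obtain exponentially small mean square error on the cube at constant depth and linear width. Such guarantees allow large errors on rare inputs, for instance near ties. The uniform error has to handle those inputs as well.

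The lower bounds of Section 2.1 give no rate of approximation. Any rate must involve a budget, because wide shallow networks are universal approximators. We therefore let
$$\operatorname{err}_q(d,L,\Lambda)$$
be the infimum of the error over all networks with $L$ hidden layers, weights in $\frac1q\mathbb Z$, arbitrary real biases and path norm at most $\Lambda$. Some arithmetic restriction is needed, since otherwise the exact two-layer networks make the error zero for large $\Lambda$.

## 3 A family of approximations that square their error

### 3.1 Splices

Suppose that several estimates of a number are available, and that nonnegative flags mark some good ones. Averaging the flagged estimates would require multiplication and division. Instead, we lay intervals end to end, with the flags as their lengths, and make each estimate responsible for its own interval.

**Definition 1 (Splice).** For $c=(c_0,\dots,c_d)$ with $c_0\le\dots\le c_d$, and $y\in\mathbb R^d$, let
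$$T(y;c)=c_0+\sum_{k=1}^d\big(\sigma(y_k-c_{k-1})-\sigma(y_k-c_k)\big).$$
The index $k$ is *active* in $c$ if $c_{k-1}<c_k$.

**Lemma 1.** *$T(y;c)$ is nondecreasing in $y$ and depends only on the active coordinates of $y$. If $y_k\ge u$ for all active $k$, then $T(y;c)\ge\min(u,c_d)$. If $y_k\le v$ for all active $k$, then $T(y;c)\le\max(v,c_0)$.*

*Proof.* The $k$th summand is the length of $(c_{k-1},c_k]\cap(-\infty,y_k]$, which gives the first sentence. If every $y_k$ equals $t$, then $T(y;c)$ is the point of $[c_0,c_d]$ nearest to $t$. Comparing with the cases $t=u$ and $t=v$ gives the two bounds. ∎

### 3.2 Tables

One splice will improve an estimate by a fixed factor. To square that factor we also improve the intervals, and we do so from every starting index at once.

**Definition 2 (Table).** Fix $\mu\in\mathbb R$ and $\delta_1,\dots,\delta_d\ge0$. For $\alpha,\eta>0$, an *$(\alpha,\eta)$-table* is an array with rows $c_i=(c_{i0},\dots,c_{id})$, $1\le i\le d$, such that for every $i$:

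- (a) $c_{i0}\le\dots\le c_{id}$ and $c_{id}\ge\mu$;
- (b) $\mu-\alpha\delta_i\le c_{i0}\le\mu$;
- (c) $\delta_j\le\eta\delta_i$ whenever $j$ is active in $c_i$.

Until Section 5.3 we take $\mu=\operatorname{MAX}(x)$ and $\delta_i=\mu-x_i$. Row $i$ then begins with an estimate of the max, and its intervals point to coordinates much closer to the max than $x_i$ is. A first table comes from the penalty neurons of Safran et al. (2024), applied to differences of coordinates.

**Lemma 2.** *Let $M\ge1$ and $D_k=\sum_l\sigma(x_l-x_k)$. Then*
$$c_{ij}=x_i+\sum_{k=1}^{j}\sigma(x_k-x_i-MD_k)\tag{1}$$
*is a $(1,\frac1{M+1})$-table.*

*Proof.* The summands are nonnegative. An index $k$ with $x_k=\mu$ has $D_k=0$ and contributes $\delta_i$. This gives (a), and $c_{i0}=x_i$ gives (b). If $j$ is active in $c_i$, then $\delta_i-\delta_j=x_j-x_i>MD_j\ge M\delta_j$, which gives (c). ∎

The next step is a continuous analogue of pointer jumping in parallel algorithms (Wyllie, 1979). It takes a single ReLU layer.

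**Lemma 3.** *If $c$ is an $(\alpha,\eta)$-table, then*
$$c'_{ij}=T\big((c_{1j},\dots,c_{dj});\,c_i\big)\tag{2}$$
*is an $(\alpha\eta,\eta^2)$-table.*

*Proof.* Each part uses Lemma 1.

(a) Every $c_{kj}$ is nondecreasing in $j$, so $c'_{ij}$ is too. Since $c_{kd}\ge\mu$ for all $k$, we have $c'_{id}\ge\min(\mu,c_{id})=\mu$.

(b) If $k$ is active in $c_i$, then $\mu-\alpha\eta\delta_i\le\mu-\alpha\delta_k\le c_{k0}\le\mu$. Because $c_{i0}\le\mu\le c_{id}$, it follows that $\mu-\alpha\eta\delta_i\le c'_{i0}\le\mu$.

(c) If $c'_{i,j-1}<c'_{ij}$, then $c_{k,j-1}<c_{kj}$ for some $k$ active in $c_i$. Hence $\delta_j\le\eta\delta_k\le\eta^2\delta_i$. ∎

**Theorem 1.** *For all integers $d\ge2$, $L\ge3$ and $M\ge1$ there is a network $F$ with $L$ hidden layers, zero biases and weights in $\{0,\pm1,-M\}$ such that*
$$0\le\operatorname{MAX}(x)-F(x)\le(M+1)^{1-2^{L-2}}\big(\operatorname{MAX}(x)-x_1\big)\qquad\text{for all }x\in\mathbb R^d .$$
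*Its width is at most $2d(d+1)^2$ and its path norm is at most $M(5d)^L$. For $L=3$ it has at most $d^2+6d+2$ hidden neurons.*

The network forms the table (1), applies (2) $L-2$ times, and outputs the first entry of the first row. Appendix B.1 gives the accounting.

### 3.3 Approximating a large max with a small one

We can also follow $m$ pointers at once, given an exact network for a max of only $m+1$ numbers. The resulting network is larger, but it benefits from any saving of depth in exact computation.

**Theorem 2.** *Let $m\ge1$, and suppose that a network $H$ with $\ell$ hidden layers and weights in $\frac1q\mathbb Z$ computes the maximum of $m+1$ real numbers exactly. For every $d$ there is a constant $C=C(H,d)$ such that, for all integers $M\ge1$,*
$$\operatorname{err}_q(d,\ell+3,CM)\le(M+1)^{-m}.$$

The proof is in Appendix B.2.

## 4 The complexity of accurate approximations

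We now show that neither construction can be improved by more than a constant factor in the exponent. The following is a quantitative form of the theorems of Haase et al. (2023) and Averkov et al. (2025).

**Theorem 3.** *Let $p$ be a prime that does not divide the positive integer $q$. If $L\ge1$, $d>p^L$ and $\Lambda\ge1$, then*
$$\operatorname{err}_q(d,L,\Lambda)\ge\tfrac14\big(4q^{L+1}\Lambda\big)^{-2p^L}.$$

*Proof idea.* Restrict to $n=p^L$ variables and clear denominators. The Monge–Ampère measure of the network then consists of finitely many atoms, each of mass divisible by $p$. That of the max is one atom whose mass is not divisible by $p$. A test function that is $1$ at this atom, and $0$ or $1$ at all the others, separates the two measures by at least $1$. Integration by parts bounds the separation in terms of the uniform error. The full proof is in Appendix B.3.

The divisibility of lattice volumes is the idea of the two papers just cited. Our addition is to localize it in a measure that responds in a controlled way to uniform perturbations. Combining the three theorems gives our main result.

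**Theorem 4.**

*(i) Integer weights. If $3\le L<\log_2d$ and $\Lambda\ge(5d)^{2L}$, then*
$$\Lambda^{-3\cdot2^{L}}\le\operatorname{err}_1(d,L,\Lambda)\le\Lambda^{-2^{L-4}},$$
*and the upper bound holds for networks of width $O(d^3)$.*

*(ii) Binary fractions. Let $5\le L<\log_3d$, and let $q$ be a power of two that is large enough in terms of $L$. For all sufficiently large $\Lambda$,*
$$\Lambda^{-3\cdot3^{L}}\le\operatorname{err}_q(d,L,\Lambda)\le\Lambda^{-3^{L-4}}.$$

*Proof.* (i) The lower bound is Theorem 3 with $p=2$ and $q=1$, because $\frac14(4\Lambda)^{-2n}\ge\Lambda^{-3n}$ for $n\ge1$ and $\Lambda\ge64$. For the upper bound, apply Theorem 1 with $M=\lfloor\Lambda/(5d)^L\rfloor$. Then $M+1\ge\sqrt\Lambda$, and $2^{L-2}-1\ge2^{L-3}$.

(ii) The lower bound is Theorem 3 with $p=3$. For the upper bound, let $H$ be the network of Bakaev et al. (2025) for $3^{L-4}+2$ inputs. It has $L-3$ hidden layers, and its weights lie in $\frac1q\mathbb Z$ once $q$ is large enough. Theorem 2 with $M=\lfloor\Lambda/C\rfloor$ gives error at most $(\Lambda/C)^{-3^{L-4}-1}$. This is at most $\Lambda^{-3^{L-4}}$ for large $\Lambda$. ∎

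## 5 Analysis

### 5.1 Exponentially small error

We return to the accuracy $2^{-d}$ of the subpool estimator. Say that a network has *precision $b$* if its weights are multiples of $2^{-b}$ of magnitude at most $2^b$.

**Corollary 1.** *Fix $L\ge3$. A network with $L$ hidden layers, $N$ hidden neurons, precision $b$ and error at most $2^{-d}$ has $b+\log_2N=\Omega(d)$. Conversely, for every integer $0\le b\le d$ there is such a network with $N=O(d^22^{d-b})$.*

*Proof.* For $d>3^L$, apply Theorem 3 with $p=3$, $q=2^b$ and $\Lambda=dN^L2^{b(L+1)}$. Taking logarithms gives
$$d-2\le2\cdot3^L\big(2+\log_2d+L\log_2N+2b(L+1)\big),$$
which proves the first claim.

For the second, take the three-layer network of Theorem 1 with $M=2^d$. Realize each weight $-M$ by $2^{d-b}$ copies of the first-layer neuron that it multiplies, each with weight $-2^b$. Any remaining layers pass the output along. ∎

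At fixed depth, then, exponential accuracy has to be paid for, but the payment can be made in bits as well as in neurons.

### 5.2 Quantized inputs

The networks of Theorem 1 map integer inputs to integers, so on such inputs an error below $1$ is no error at all. Take $M=1$ and $L=\lceil\log_2(B+1)\rceil+2$. The resulting network has weights in $\{0,\pm1\}$ and performs max pooling *exactly* on $\{0,\dots,2^B-1\}^d$. Its depth does not depend on $d$.

### 5.3 Other pooling functions

Lemma 3 uses no property of the max. Let $f:\mathbb R^d\to\mathbb R$ be continuous and agree with an affine function $y_i$ on each of $m$ nonempty polyhedra $P_i$ that cover $\mathbb R^d$. Let $v_i$ be the sum of the violations of the inequalities defining $P_i$, which one hidden layer computes.

The distance to $P_i$ is at most a constant times $v_i$ (Hoffman, 1952), and $f-y_i$ is Lipschitz and vanishes on $P_i$. So $|f-y_i|\le\delta_i:=Cv_i$ for some constant $C$. At every input some $\delta_k$ is zero, and therefore
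$$c_{ij}=y_i-\delta_i+2\sum_{k\le j}\sigma(\delta_i-2\delta_k)$$
is a $(2,\frac12)$-table with $m$ rows for $\mu=f(x)$. Hence $L$ hidden layers approximate $f$ to within $2^{2-2^{L-2}}\delta_1$. Every layer after the first has $O(m^3)$ neurons, and the weights are bounded independently of $L$.

## 6 Conclusion

We asked how well a network that is too shallow to compute max pooling can approximate it. With integer weights the optimal exponent grows like $2^L$, and polynomial width suffices to achieve it. With binary fractions it grows like $3^L$. In both cases it is proportional to the size of the largest max that such networks compute exactly at that depth.

We have not determined the constants in the exponents, nor the optimal error for small path norm. We also do not know whether polynomial width achieves the rate $3^L$, or whether two hidden layers of polynomial size can have arbitrarily small uniform error.

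## Appendix A: The Monge–Ampère measure of a network

Fix $n\ge2$, and write $\partial u(z)$ for the subdifferential of a convex function $u$. We use two classical facts.

**Fact 1** (Gutiérrez, 2001, Chapter 1). For convex $u:\mathbb R^n\to\mathbb R$, the formula $\operatorname{MA}(u)(B)=\operatorname{vol}\big(\bigcup_{z\in B}\partial u(z)\big)$ defines a Borel measure that is finite on compact sets. For smooth $u$ its density is $\det D^2u$. If convex functions $u_t$ converge to $u$ locally uniformly, then $\int\varphi\,d\operatorname{MA}(u_t)\to\int\varphi\,d\operatorname{MA}(u)$ for every continuous $\varphi$ of compact support.

**Fact 2** (Schneider, 2014, Chapter 5; Maclagan and Sturmfels, 2015, Section 4.6). The mixed volume of polytopes,
$$\operatorname{MV}(P_1,\dots,P_n)=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\operatorname{vol}\Big(\sum_{i\in I}P_i\Big),$$
is symmetric and nonnegative. In each argument it is Minkowski linear, translation invariant and monotone. It satisfies $\operatorname{MV}(P,\dots,P)=n!\operatorname{vol}(P)$, and it is an integer when all vertices lie in $\mathbb Z^n$.

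For convex $u_1,\dots,u_n$, define the mixed Monge–Ampère measure (see Passare and Rullgård, 2004) by
$$[u_1,\dots,u_n]=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\operatorname{MA}\Big(\sum_{i\in I}u_i\Big).$$

Call $u$ *polyhedral* if it is a maximum of finitely many affine functions, and let $\Gamma(u)$ be the convex hull of their gradients. The sets $\partial u(z)$ are the cells of a subdivision of $\Gamma(u)$, and each full-dimensional cell occurs for exactly one $z$. So $\operatorname{MA}(u)$ is finitely supported, has mass $\operatorname{vol}\partial u(z)$ at $z$, and has total mass $\operatorname{vol}\Gamma(u)$.

Both $\partial u(z)$ and $\Gamma(u)$ are additive in $u$. For polyhedral arguments the bracket is therefore finitely supported, and
$$\begin{aligned}[u_1,\dots,u_n](\{z\})&=\operatorname{MV}(\partial u_1(z),\dots,\partial u_n(z)),\\ [u_1,\dots,u_n](\mathbb R^n)&=\operatorname{MV}(\Gamma(u_1),\dots,\Gamma(u_n)).\end{aligned}\tag{3}$$

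By (3), the bracket extends to a symmetric multilinear map on the space $\mathcal P$ of differences of polyhedral functions. Its values are finitely supported signed measures. Inside a bracket, $u^{(k)}$ stands for $k$ copies of $u$.

Call $g-h\in\mathcal P$ *integral* if $g$ and $h$ can be taken to be maxima of affine functions with integer gradients. The constant terms are unrestricted. The identity
$$\sigma(g-h)=\max(g,h)-h\tag{4}$$
shows that $\sigma$ preserves both $\mathcal P$ and integrality.

The next lemma collects standard properties of the bracket. Part (iv) is a local form of the fact that a mixed volume depends only on the product of the support functions (Esterov, 2012). Part (v) is the device behind the inequality of Chern et al. (1969).

**Lemma 4.** *Let $u_1,\dots,u_n,h,\varphi\in\mathcal P$.*

- *(i) If $u_1$ is affine near $z$, then $[u_1,\dots,u_n]$ has no mass at $z$.*
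- *(ii) If all $u_i$ are integral, then all masses of $[u_1,\dots,u_n]$ are integers.*
- *(iii) If each $u_i$ is polyhedral with gradients of $\ell_1$ norm at most $K_i$, then $[u_1,\dots,u_n]$ is nonnegative with total mass at most $2^nK_1\cdots K_n$.*
- *(iv) $[\sigma(h),\sigma(h),u_3,\dots,u_n]=[\sigma(h),h,u_3,\dots,u_n]$.*
- *(v) If $\varphi$ has compact support, then $\int\varphi\,d[u_1,u_2,\dots,u_n]=\int u_1\,d[\varphi,u_2,\dots,u_n]$.*

*Proof.* (i) Write $u_1=g_1-g_2$ with $g_1,g_2$ polyhedral. Then $\partial g_1(z)$ is a translate of $\partial g_2(z)$, so their contributions in (3) cancel.

(ii) The subdifferentials in (3) are lattice polytopes.

(iii) Use (3) and monotonicity. The unit $\ell_1$ ball has volume $2^n/n!$.

(iv) For $t>0$, every point has a neighborhood on which $\sigma(h-t)$ or $\sigma(-h-t)$ vanishes. By (i),
$$[\sigma(h-t),\sigma(-h-t),u_3,\dots,u_n]=0.$$
As $t\to0$, the convex parts given by (4) converge uniformly. Fact 1 then gives $[\sigma(h),\sigma(-h),u_3,\dots,u_n]=0$. Now substitute $\sigma(-h)=\sigma(h)-h$.

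(v) For differences of smooth convex functions, polarizing the determinant shows that the bracket has density
$$\sum_{\pi,\tau\in S_n}\operatorname{sgn}(\pi)\operatorname{sgn}(\tau)\prod_{i=1}^n\partial_{\pi(i)}\partial_{\tau(i)}u_i .$$
Multiply by a smooth $\varphi$ of compact support and integrate by parts, moving first $\partial_{\pi(1)}$ and then $\partial_{\tau(1)}$ off $u_1$. A term in which $\partial_{\pi(1)}$ lands on $u_i$, $i\ge2$, is symmetric in $\pi(1)$ and $\pi(i)$, so it cancels in the signed sum. The same holds for $\tau$. This proves the identity in the smooth case.

In general, convolve all the convex parts with a nonnegative mollifier of shrinking compact support. They stay convex and converge uniformly, and the mollified $\varphi$ are supported in one compact set. On the right side of the identity, insert a continuous compactly supported cutoff equal to $1$ near that set. This changes neither the smooth integrals nor, by (i), the limiting one. By Fact 1, the measures have bounded variation on compact sets and converge against continuous compactly supported functions. The integrands converge uniformly, so both sides pass to the limit. ∎

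**Lemma 5.** *Let $p$ be prime and $n=p^L$. If $G:\mathbb R^n\to\mathbb R$ is a network with $L$ hidden layers and integer weights, then every mass of $[G^{(n)}]$ is a multiple of $p$.*

*Proof.* Call an integral function $u$ *$m$-null* if all masses of $[u^{(m)},u_{m+1},\dots,u_n]$ lie in $p\mathbb Z$ for all integral $u_{m+1},\dots,u_n$. We show by induction on $k\le L$ that an integer-weight network with $k$ hidden layers is $p^k$-null. For $k=0$ the function is affine, and Lemma 4(i) applies.

A network with $k+1\le L$ hidden layers has the form $u=b+\sum_jw_j\sigma(h_j)$, where $w_j\in\mathbb Z$ and each $h_j$ is $p^k$-null. Let $m=p^{k+1}$. Repeated use of Lemma 4(iv) gives
$$[\sigma(h_j)^{(m)},\dots]=[\sigma(h_j),h_j^{(m-1)},\dots].$$
Since $m-1\ge p^k$, each $\sigma(h_j)$ is $m$-null.

Now expand $[u^{(m)},\dots]$ by multilinearity. The constant $b$ contributes nothing. As $m$ is a power of $p$, every multinomial coefficient is divisible by $p$, except those of the terms $w_j^m[\sigma(h_j)^{(m)},\dots]$. These terms have masses in $p\mathbb Z$, and all the other brackets have integer masses by Lemma 4(ii). So $u$ is $m$-null. ∎

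## Appendix B: Proofs

### B.1 Proof of Theorem 1

*Error.* Let $\eta=1/(M+1)$. By Lemmas 2 and 3, applying (2) $r$ times to (1) gives an $(\eta^{2^r-1},\eta^{2^r})$-table. Take $r=L-2$ and let $F$ be the entry in position $(1,0)$. The error bound is property (b).

*Architecture.* The first hidden layer holds $\sigma(x_l-x_k)$ for $l\ne k$, together with $\sigma(\pm x_i)$. This makes $d(d+1)$ neurons. The second holds the $d^2$ summands of (1) and copies of $\sigma(\pm x_i)$. In each later layer, every entry $c'_{ij}$ gets its own $2d+2$ neurons: the $2d$ of the splice, and $\sigma(\pm c_{i0})$. There are $d(d+1)$ entries, which gives the width.

*Weights.* Each table entry is a $\pm1$ combination of neurons, and a neuron shared by two entries has the same coefficient in both. Each pre-activation after the second layer is an entry, the negative of an entry, or a difference of two entries. So all weights lie in $\{0,\pm1\}$, apart from the weights $-M$ in (1).

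*Path norm.* A summand of (1) has path norm at most $4+2M(d-1)\le3Md$. An entry of the first table therefore has path norm at most $2+3Md^2\le4Md^2$. Each application of (2) multiplies the largest path norm of an entry by at most $4d+2\le5d$. The total is at most $4Md^2(5d)^{L-2}\le M(5d)^L$.

*Three layers.* For $L=3$, only row $1$ and column $0$ of (1) are needed. The three layers then have at most $d(d+1)$, $3d$ and $2d+2$ neurons. ∎

### B.2 Proof of Theorem 2

Let $c$ be the table (1), let $\eta=1/(M+1)$, and put $I_{ik}=(c_{i,k-1},c_{ik}]$. For fixed $i$, these intervals partition $(x_i,c_{id}]$.

For each $t>x_1$ we define a walk on the indices, starting at $k_0=1$. At index $i$, the walk *stops* if $t\le x_i$. Otherwise it moves to the unique $k$ with $t\in I_{ik}$, and it *fails* if there is no such $k$.

For $\kappa=(k_1,\dots,k_r)\in\{1,\dots,d\}^r$, the set of $t$ whose walk moves to $k_1,\dots,k_r$ in turn and then stops is
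$$J_\kappa=(-\infty,x_{k_r}]\cap\bigcap_{s=1}^rI_{k_{s-1}k_s}.$$
Here we use that $t\in I_{ik}$ already implies $t>x_i$. The set $J_\kappa$ is an interval of length
$$|J_\kappa|=\sigma\Big(\min\big(x_{k_r},c_{k_0k_1},\dots,c_{k_{r-1}k_r}\big)-\max_{1\le s\le r}c_{k_{s-1},\,k_s-1}\Big).\tag{5}$$
Let $F=x_1+\sum_\kappa|J_\kappa|$, where the sum is over all sequences of length $1\le r\le m$.

The sets $J_\kappa$ are disjoint and lie in $(x_1,\mu]$, so $F\le\mu$. Now let $x_1<t\le\mu-\eta^m\delta_1$. The walk of $t$ cannot fail, because $c_{id}\ge\mu\ge t$ for all $i$. After $s$ moves it is at an index with $\delta_{k_s}\le\eta^s\delta_1$, by property (c). It therefore stops within $m$ moves, and $t$ lies in some $J_\kappa$. Hence $F\ge\mu-\eta^m\delta_1$, and the error on the cube is at most $\eta^m$.

Two hidden layers compute the table. Each minimum and maximum in (5) has at most $m+1$ arguments. It is computed in $\ell$ further layers by its own copy of $H$, with arguments repeated or negated as necessary. One more layer applies the outer $\sigma$, and $x_1$ is carried along throughout.

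The table entries are integer combinations of neurons, so all weights lie in $\frac1q\mathbb Z$. If $H$ has path norm $\Lambda_H$, then the whole network has path norm at most $2+md^m\cdot2\Lambda_H\cdot4Md^2\le CM$. ∎

### B.3 Proof of Theorem 3

Let $F$ have $L$ hidden layers, weights in $\frac1q\mathbb Z$, path norm at most $\Lambda$ and error $\varepsilon$. Put $n=p^L$, $Q=q^{L+1}$ and $K=Q\Lambda$.

*Reduction to integer weights.* For $z\in\mathbb R^n$, set $x_i=\frac12+z_i$ for $i\le n$ and $x_i=\frac12$ for $n<i\le d$. Define
$$G(z)=Q\big(F(x)-\tfrac12\big),\qquad f(z)=Q\max(0,z_1,\dots,z_n).$$
Since $d>n$, we have $|G-f|\le Q\varepsilon\le K\varepsilon$ on $[-\frac12,\frac12]^n$. Replacing each $W_l$ by $qW_l$ and each $b_l$ by $q^lb_l$ multiplies a network's output by $Q$. So $G$ is a network with $L$ hidden layers, integer weights and path norm at most $K$.

Every quantity in this network is a difference of two polyhedral functions whose gradients are integer vectors, with $\ell_1$ norm at most the path norm of that quantity. This holds for the inputs. It is preserved by integer linear combinations and biases, and by $\sigma$ because of (4). Thus $G=G_+-G_-$, where both terms are polyhedral with gradients of $\ell_1$ norm at most $K$. The function $f$ is polyhedral with the same bound.

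*The two measures.* The only full-dimensional subdifferential of $f$ is at the origin, where it is $Q$ times the standard simplex. So $[f^{(n)}]$ is a single atom of mass $Q^n$ at the origin.

By Lemma 5, the masses of $[G^{(n)}]$ are multiples of $p$. Expanding $G=G_+-G_-$ and using Lemma 4(iii) bounds its total variation by $2^n(2K)^n=(4K)^n$. It therefore has at most $(4K)^n/2$ atoms.

*A test function.* The $\ell_\infty$ norms of these atoms cut $(0,\frac12)$ into at most $(4K)^n/2+1\le(4K)^n$ open intervals. One of them, $(\rho,\rho+\gamma)$, has length
$$\gamma\ge\tfrac12(4K)^{-n}.$$
Let
$$\varphi(z)=1-\frac{\sigma(\|z\|_\infty-\rho)-\sigma(\|z\|_\infty-\rho-\gamma)}{\gamma}.$$
Then $\varphi\in\mathcal P$ is supported in $[-\frac12,\frac12]^n$. It equals $1$ at the origin, and it equals $0$ or $1$ at every atom of $[G^{(n)}]$. Hence $\int\varphi\,d[G^{(n)}]\in p\mathbb Z$, while $\int\varphi\,d[f^{(n)}]=Q^n$ is an integer not divisible by $p$.

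*Comparison.* By telescoping and Lemma 4(v),
$$\begin{aligned}1\le\Big|\int\varphi\,d[G^{(n)}]-\int\varphi\,d[f^{(n)}]\Big|&=\Big|\sum_{k=0}^{n-1}\int\varphi\,d[G-f,G^{(k)},f^{(n-1-k)}]\Big|\\&=\Big|\sum_{k=0}^{n-1}\int(G-f)\,d[\varphi,G^{(k)},f^{(n-1-k)}]\Big|.\end{aligned}$$

By Lemma 4(i), the measures in the last line are supported in $[-\frac12,\frac12]^n$, where $|G-f|\le K\varepsilon$. The two functions in the numerator of $\varphi$ are polyhedral with gradients of $\ell_1$ norm at most $1$. Expanding $\varphi$ and $G$ and applying Lemma 4(iii), the $k$th measure has total variation at most $\frac2\gamma\,2^k\,2^nK^{n-1}$. Summing over $k$ gives
$$1\le K\varepsilon\cdot\frac2\gamma\,4^nK^{n-1}\le4(4K)^{2n}\,\varepsilon .$$
Since $K=q^{L+1}\Lambda$ and $n=p^L$, this is the claimed bound. ∎
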